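# Repeated Arc Reversal in Interval Influence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reversing an arc in an interval influence diagram can enlarge the set of distributions the diagram admits. We determine what survives many reversals, and how fast the rest is lost, for finite diagrams that admit a strictly positive distribution. The nodes may store lower bounds, two-sided intervals, or arbitrary convex sets. A group of nodes connected by arcs that are reversed infinitely often either stays precise or becomes vacuous, in each state of its outside predecessors. Under a periodic schedule connecting all the nodes, small imprecision grows geometrically up to a cutoff time. The lower bounds then vanish doubly exponentially, with an exponent that depends only on the schedule and is the golden ratio for a single arc. For two nodes with $m$ and $n$ states, the initial growth factor per round trip lies between $(m-1)(n-1)$ and $mn+2$ if only lower bounds are stored. With two-sided intervals it is at most 9, and this constant cannot be improved even by storing arbitrary convex sets.

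## 1 Introduction

In a point-valued influence diagram an arc can be reversed and reversed again at no cost in information [13], so the diagram can be rearranged freely from one query to the next. Fertig and Breese [9] extended reversal to diagrams that store lower bounds on probabilities. Each of their reversals is as tight as lower bounds permit, but it may admit new distributions. They plotted the effect of a single transformation on binary variables, and left open how much is lost by using lower bounds in place of general constraints. We ask what is left of a diagram whose arcs keep being reversed, and how much of the loss is due to the representation.

Two-sided intervals have been used for propagation [14] and arc reversal [1], and credal networks allow arbitrary convex sets [3]. Such models are known to depend on the direction of the arcs [4]. In particular, Škulj [12] shows by example that the reverse of an imprecise Markov chain need not have the form of the original. The closest general results concern sets of distributions that decompose in several ways at once, a decomposable set being called rectangular in decision theory [6]. Cohen [2] classified the coherent risk measures that decompose along every filtration. Hu [10] proved that two nonconstant variables, each independent of the other under a sublinear expectation, are either both precise or both vacuous on their supports. Our Theorem 1 is a finite result of this kind that needs only two orders of decomposition and no independence. Those papers do not study iteration or rates.

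In this paper we find the limit of an arbitrary sequence of reversals (Theorem 2) and the rates at which it is approached (Theorems 3 and 4). The limit and the final exponent do not depend on what the nodes store, but the initial rate does. With $k$ states per node, a back-and-forth sequence multiplies small ranges by roughly $k$ per reversal under lower bounds (Theorem 5). Under two-sided intervals the factor is at most 3, which is optimal in the worst case (Theorem 6). Throughout, variables have finitely many states, at least two, and no upper bound is zero.

## 2 Bayes' Rule with Bounds on Probabilities

Let $\Delta_X$ be the set of strictly positive distributions on the states of $X$.

**Definition 1 (Constraint Set)** *A constraint set is a nonempty convex set $K\subseteq\Delta_X$. Its bounds are $b(x)=\inf_{q\in K}q(x)$ and $U(x)=\sup_{q\in K}q(x)$. Its **width** at $x$ is*

$$\log\frac{U(x)}{1-U(x)}-\log\frac{b(x)}{1-b(x)}.$$

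We identify a constraint set of [9] with its strictly positive members. These are dense in it when no upper bound is zero. Lower bounds of zero are allowed.

**Definition 2 (Scheme)** *A scheme $F$ assigns to each variable $X$ a set $F_X$ of real functions that includes the indicator of every state. It stores a nonempty set $K\subseteq\Delta_X$ as*

$$F[K]=\{q\in\Delta_X : E_qf\ge\inf_{q'\in K}E_{q'}f\ \text{ for all } f\in F_X\}.$$

*A scheme is **two-sided** if it also includes the negatives of the indicators.*

The *lower bound scheme* uses only the indicators, and the *interval scheme* adds their negatives. The scheme of all functions stores the closed convex hull in $\Delta_X$. In every scheme, $F[K]$ contains $K$ and has the same lower bounds, and single points are stored exactly.

Call a set of joint distributions *$Y$-regular* if it has the form

$$\{q(y)q(x|y): q(\cdot)\in K,\ q(\cdot|y)\in K_y\text{ for all }y\}\tag{1}$$

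for constraint sets $K$ and $K_y$. Define *$X$-regular* symmetrically. A regular set is convex, because the marginal and each conditional of a mixture are mixtures of the corresponding marginals and conditionals.

To compare the two forms, fix a positive $p(x,y)$. Let $H$ be the space of functions $f(x,y)$ with $E_pf=0$, with inner product $E_p[fg]$. The *perturbation* of a distribution $q$ is $q/p-1\in H$. Define

$$P_0f=E_p[f|Y],\qquad P_yf=1_{Y=y}\,(f-E_p[f|y]),$$

and define $Q_0$ and $Q_x$ in the same way from $X$. The $P_i$ are orthogonal projections onto mutually orthogonal subspaces that span $H$, and so are the $Q_j$. Put

$$a_{xy}=1_{Y=y}(1_{X=x}-p(x|y)),\qquad a'_{xy}=1_{X=x}(1_{Y=y}-p(y|x)).$$

Then

$$\begin{aligned}P_yf&=f(x,y)\,a_{xy}&&\text{if $f$ vanishes off $X=x$},\\ Q_xf&=f(x,y)\,a'_{xy}&&\text{if $f$ vanishes off $Y=y$}.\end{aligned}\tag{2}$$

**Lemma 1 (Projections)** *(a) $\gamma=\max_{i,j}\|P_iQ_j\|<1$. (b) A convex cone $\Gamma\subseteq H$ mapped into itself by every $P_i$ and $Q_j$ is $\{0\}$ or $H$.*

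**Proof:** (a) Within $H$, the range of $P_0$ consists of the functions of $y$ alone, and the range of $P_y$ of the functions vanishing off $Y=y$. Hence the range of any $P_i$ meets that of any $Q_j$ only in 0. In finite dimension this gives $\|P_iQ_j\|<1$.

(b) Say that a sign $\sigma$ is *available* at the cell $(x,y)$ if $\sigma a_{xy}\in\Gamma$. By (2), this is equivalent to $\sigma a'_{xy}\in\Gamma$, and it makes $-\sigma$ available at every other cell with the same $x$ or the same $y$.

Let $0\neq f\in\Gamma$. Some $P_yf$ or $Q_xf$ is nonzero, since otherwise $f$ would be constant. Applying (2) to that function makes a sign available at some cell. If either variable has at least three states, a circuit through three cells in a line gives both signs at that cell, and hence everywhere.

If both variables are binary, name the states so that $+$ is available at $(1,1)$, and therefore at $(2,2)$. The functions $Q_0a_{11}$ and $Q_0a_{22}$ have opposite signs at $x=1$. So $\Gamma$ contains the range of $Q_0$, which is a line. Since $P_y(1_{X=x}-p(x))=a_{xy}$, both signs are again available everywhere.

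A function orthogonal to all $a_{xy}$ and $a'_{xy}$ is annihilated by all $P_y$ and $Q_x$, and is therefore 0. These vectors thus span $H$, and $\Gamma=H$. $\square$

**Theorem 1 (Rigidity)** *A set $J$ that is both $X$-regular and $Y$-regular is either a single distribution or the set of all positive joint distributions.*

**Proof:** Suppose $J$ is not a single point, and let $\bar J$ be its closure among the positive distributions. Factorization into a marginal and conditionals is a homeomorphism, so $\bar J$ is also regular in both directions.

Take any $p\in\bar J$, and let $\Gamma$ be the convex cone generated by the perturbations of members of $\bar J$. Let $q\in\bar J$ have perturbation $f$. Replacing the $Y$-marginal of $p$ by that of $q$ gives a member of $\bar J$ with perturbation $P_0f$. Replacing one conditional $p(\cdot|y)$ by $q(\cdot|y)$ gives a member with perturbation $P_yf/(1+E_p[f|y])$. So $\Gamma$ is invariant under the $P_i$, and likewise under the $Q_j$.

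By Lemma 1, $\Gamma=H$, so $p$ is an interior point of $\bar J$. Being open and closed, $\bar J$ contains every positive distribution. A convex set has the same interior as its closure, so the same is true of $J$. $\square$

Positivity is needed here. If $X$ is a copy of $Y$, any constraint on $Y$ can be restated on $X$ without loss.

## 3 Diagrams and Arc Reversal

A *diagram* $D$ is an acyclic directed graph together with a constraint set $K(Z|s)$ for each node $Z$ and each state $s$ of its predecessors $\Pi_Z$. We call these the *local sets*. The diagram *admits* the set $\mathcal C_D$ of products formed by choosing one member from each local set. A positive distribution determines its conditionals. So for two diagrams on the same graph, $\mathcal C_D\subseteq\mathcal C_{D'}$ exactly when each local set of $D$ is contained in that of $D'$.

**Transformation 1 (Reversal under a Scheme)** *Suppose the arc $Y\to X$ is the only directed path from $Y$ to $X$. Reverse it, and let each of the two nodes inherit the other's remaining predecessors. For each state $s$ of those predecessors, form the set (1) from the local sets that $s$ selects. The new $K(X|s)$ is $F$ applied to its set of $X$-marginals. The new $K(Y|x,s)$ is $F$ applied to its set of conditionals given $x$.*

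Reversal is monotone in the local sets, and every distribution admitted before it is admitted after it.

For the lower bound scheme, Theorems 2 and 3 of [9] give the new bounds. Suppress $s$, and write $R=1-\sum_yb(y)$ and $R_y=1-\sum_xb(x|y)$ for the *ranges*. Those theorems state that the sharp bounds are

$$b'(x)=\sigma_x+R\min_yb(x|y),\qquad b'(y|x)=\frac{b(x|y)b(y)}{\sigma_x+e_{xy}},\tag{3}$$

where

$$\sigma_x=\sum_yb(x|y)b(y),\qquad e_{xy}=\sum_{z\ne y}b(z)R_z+R\max_{z\neq y}U(x|z).$$

A reversal never disconnects two adjacent nodes. It adds no arc exactly when $\Pi_X=\Pi_Y\cup\{Y\}$. It is then called *covered*, and a state $s$ of $\Pi_Y$ is called a *context*. The local sets *involved* in that context are $K(Y|s)$ and the $K(X|y,s)$ before the reversal, and $K(X|s)$ and the $K(Y|x,s)$ after it.

**Lemma 2 (Spreading)** *Take a finite sequence of covered reversals whose reversed pairs connect all the nodes. Label every local set at every stage. Suppose each reversal preserves the labels at the other nodes, and in each of its contexts all the local sets involved have the same label. Then all labels are equal.*

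**Proof:** For a state $\omega$ of all the nodes, let $\chi_Z(\omega)$ be the label of the local set of $Z$ selected by $\omega$. By hypothesis $\chi_Z$ is the same at every stage, and $\chi_X=\chi_Y$ for each reversed pair. So all the $\chi_Z$ are one function. Since $\chi_Z$ does not depend on the state of $Z$, this function depends on no coordinate. $\square$

## 4 Sequences of Transformations

We first identify the limit of an arbitrary sequence.

**Theorem 2 (Precise or Vacuous)** *Apply an infinite sequence of reversals to a diagram, under any scheme. Join two nodes if the arc between them is reversed infinitely often, and let $N'$ be a connected component with at least two nodes. From some time on, all nodes of $N'$ have the same fixed set $V$ of predecessors outside $N'$. For each state $s_V$, the local sets of $N'$ consistent with $s_V$ satisfy one of the following:*

1. *from that time on, they are all single points;*
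2. *all their lower bounds tend to 0 and all their upper bounds tend to 1.*

**Proof:** From some time on, no arc is added and only joined pairs are reversed. All reversals are then covered, which gives the statement about $V$. The local sets of $N'$ consistent with $s_V$ form a diagram on $N'$ that evolves on its own by Transformation 1. We may therefore assume that $N'$ is the whole diagram.

The admitted sets increase; let $\mathcal C$ be their union. For a graph that occurs infinitely often, each local set increases along the occurrences of that graph. The unions of these local sets define a diagram that admits exactly $\mathcal C$. Each union is thus the set of corresponding conditionals of members of $\mathcal C$. Label it *point*, *full* (all of $\Delta_Z$), or *other*.

Choose a finite stretch of the sequence that reverses every joined pair and contains only graphs that occur infinitely often. For each of its reversals and each context $s$, the set $\{q(x,y|s):q\in\mathcal C\}$ is regular in both directions. By Theorem 1, the unions involved are all points or all full. The unions at other nodes are unchanged by the reversal. By Lemma 2, all unions are points or all are full. The stretch can be chosen to contain every recurring graph, so this gives the two cases. $\square$

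The speed of convergence is governed by a simple count. Give every node $Z$ a counter with initial value $d_0(Z)=1$. Whenever an arc $Y\to X$ is reversed, add the counter of $X$ to that of $Y$. Let $d_t(Z)$ be the value after $t$ reversals.

**Theorem 3 (Final Rate)** *Suppose a diagram has positive lower bounds and admits more than one distribution. Under any scheme, apply an infinite sequence of covered reversals in which the pairs reversed infinitely often connect all the nodes. There are $c,C>0$ such that, for all large $t$, every local set of every node $Z$ satisfies*

$$e^{-Cd_t(Z)}\le b(z)\le e^{-cd_t(Z)},\qquad e^{-Cd_t(Z)}\le 1-U(z)\le e^{-cd_t(Z)}$$

*at every state $z$.*

**Proof:** Over all local sets and states of $Z$, let $\beta(Z)$ be the least value of $b$, and let $\alpha(Z)$ be the least value of $\log(U/(1-U))$. Both $b(z)$ and $1-U(z)$ lie between $\beta(Z)$ and $e^{-\alpha(Z)}$. We claim that reversing $Y\to X$ gives

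$$\beta'(X)\ge\beta(X),\quad \beta'(Y)\ge\beta(X)\beta(Y),\quad \alpha'(X)\ge\alpha(X),\quad \alpha'(Y)\ge\alpha(X)+\alpha(Y).$$

The inequalities for $X$ hold because $q(x)$ is an average of the $q(x|y)$, which can be chosen separately. The inequality for $\beta'(Y)$ follows from $q(y|x)\ge q(x|y)q(y)$.

For the last inequality, fix $x,y$ and define $u$ by $u/(1-u)=e^{\alpha(X)}$. Up to an arbitrarily small error, we can give $q(y)$ odds at least $e^{\alpha(Y)}$ and take $q(x|y)\ge u$. For each $z\neq y$ we can take $q(x|z)\le1-u$, by giving mass at least $u$ to another state. The odds of $y$ given $x$ are then at least $e^{\alpha(Y)}u/(1-u)$, which proves the claim.

By induction, $-\log\beta_t(Z)\le Cd_t(Z)$. By Theorem 2, at some time every $\alpha(Z)$ is positive. At that time $\alpha(Z)\ge c\,d(Z)$ for all $Z$ and some $c>0$, and the claim preserves this inequality. $\square$

For two nodes the updated counter runs through $2,3,5,8,\dots$. The lower bounds after $t$ reversals are therefore $\exp(-\Theta(\varphi^t))$, where $\varphi=(1+\sqrt5)/2$. The exponent $\varphi$ does not depend on the numbers of states, the probabilities, or the scheme.

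A diagram with narrow bounds passes through a different phase first. We describe both phases for periodic sequences.

**Definition 3 (Tour)** *A tour of a graph $G$ is a nonempty finite sequence of reversals that leads from $G$ back to $G$ and whose reversed pairs connect all the nodes. The **round trip** is the tour of $Y\to X$ with two reversals.*

Every reversal in a tour is covered. A tour multiplies the vector of counters by a product $\Phi$ of elementary nonnegative matrices. Each reversed pair is reversed in both directions, so $\Phi$ is irreducible, has positive diagonal, and has row sums at least 2. After $t$ tours, every counter is therefore within constant factors of $\mu^t$, where $\mu\ge2$ is the Perron root of $\Phi$. For the round trip, $\mu=\varphi^2$.

Fix a tour, a scheme, and a positive distribution $p$ that factorizes over $G$. Constants in the rest of this section depend only on these.

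Represent a diagram that admits $p$ by the sets $\{q/p(\cdot|s)-1:q\in K(Z|s)\}$. More generally, a *family* $A$ assigns to each $(Z,s)$ a bounded convex set that contains 0 and consists of functions $h(z)$ with mean zero under $p(\cdot|s)$. Inclusions and multiples of families are taken set by set. Let $\|A\|$ be the supremum of $|h(z)|$ over the family, and let $\mathbb B$ be the family of unit balls in this norm. In these coordinates a scheme acts on a set $S$ by

$$F[S]=\{h:E_ph=0,\ E_p[hf]\ge\inf_{g\in S}E_p[gf]\ \text{ for all }f\in F_Z\}.$$

This agrees with Definition 2 when $\|S\|<1$. The operation is monotone, idempotent and positively homogeneous, and it increases norms by at most a constant factor.

The *linear reversal* of a covered arc is defined in each context $s$, using the projections for $p(x,y|s)$. Regard the set of $Y$ as a subset $A_0$ of the range of $P_0$, and the set of $X$ given $y$ as a subset $A_y$ of the range of $P_y$. Put $S=A_0+\sum_yA_y$. The new sets are $F[Q_0S]$ and the $F[Q_xS]$.

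Let $T$ denote the true tour, $L$ the linear tour, and $L_0$ the linear tour with every $F$ omitted.

**Lemma 3 (Linearization)** *There is a constant $C_1$ such that, when $\eta=\|A\|$ is small enough,*

$$(1-C_1\eta)LA\subseteq TA\subseteq(1+C_1\eta)LA.$$

*The same holds for each single reversal of the tour.*

**Proof:** Linear reversals are monotone, homogeneous and bounded, so it suffices to treat one reversal in one context. The joint perturbations form the set

$$J=\Big\{g+\sum_y(1+g(y))h_y: g\in A_0,\ h_y\in A_y\Big\}.$$

The sets $A_i$ are convex and contain 0, and $|g|\le\eta$. Hence $(1-\eta)S\subseteq J\subseteq(1+\eta)S$. For $f\in J$, the marginal of $X$ has perturbation $Q_0f$. The conditional given $x$ has perturbation $Q_xf/(1+E_p[f|x])$, where $|E_p[f|x]|\le3\eta$. So the convex hull of these conditional perturbations lies between

$$\frac{1-\eta}{1+3\eta}\,Q_xS\qquad\text{and}\qquad\frac{1+\eta}{1-3\eta}\,Q_xS.$$

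Now apply $F$, which does not distinguish a set from its convex hull. $\square$

The next proof uses two familiar devices. Irreducibility is used to obtain growth estimates with constant factors, as for products of matrices [8]. Bounded overlap between two orthogonal decompositions is used to force spreading, as in entropic uncertainty relations [5,11].

**Lemma 4 (Growth Factor)** *There are $\lambda>1$, an integer $t_0$, and $c_2,C_2>0$ such that every family satisfies*

$$c_2\lambda^t\|A\|\,\mathbb B\subseteq L^tA\subseteq C_2\lambda^t\|A\|\,\mathbb B,$$

*the left inclusion for $t\ge t_0$ and the right for $t\ge0$. For each reversal of the tour and each context $s$, $\lambda$ is at least the growth factor of the round trip at $p(x,y|s)$ under the same scheme.*

**Proof:** Regard a member $h$ of the set at $(Z,s)$ as the function $h(z)1_{\Pi_Z=s}$ of all the variables. Different pairs $(Z,s)$ give orthogonal subspaces of $L^2(p)$. For the same node the supports are disjoint. For different nodes, condition on everything that precedes the later one in a topological order.

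Hence the sum $\Sigma(A)$ of all the sets determines the family. A linear reversal can only enlarge this sum, since $S\subseteq\sum_jQ_jS$. It follows that $A\subseteq L_0A\subseteq LA$.

*Step 1.* We show that there are $i$ and $\kappa>0$ with

$$L^iA\supseteq\kappa\|A\|\,\mathbb B\quad\text{for all }A.\tag{4}$$

Let $A_h$ consist of a segment $[0,h]$ of norm 1 in one place and $\{0\}$ elsewhere. Apply the reversals of $L_0$ indefinitely, and let $\Gamma$ be the cone generated by the increasing union of the sums. At each stage of the tour, $\Gamma$ is the sum of its intersections with the subspaces of that stage. Label these intersections *zero*, *full*, or *other*.

For each reversal and context, the part of $\Gamma$ in the corresponding copy of $H$ is then invariant under both sets of projections. By Lemmas 1 and 2, all the intersections are full. So for some $t$, every set of $L_0^tA_h$ contains a ball about 0.

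These sets are finite sums of segments that depend linearly on $h$. They therefore contain balls of half the radius for all nearby $h$. The unit vectors form a compact set and $L_0^tA_h$ increases with $t$, so one time and one radius serve for all $h$. Every nonzero family $A$ contains $\frac12\|A\|A_h$ for some $h$, and (4) follows.

*Step 2.* The numbers $M_t=\|L^t\mathbb B\|\ge1$ satisfy $M_{t+u}\le M_tM_u$. So $\lambda=\lim M_t^{1/t}$ exists and $M_t\ge\lambda^t$. By (4), $L^{t+i}\mathbb B\supseteq\kappa M_t\mathbb B$, and iterating this inclusion gives $\lambda^{t+i}\ge\kappa M_t$. This proves the right inclusion of the lemma. For $t\ge2i$, the left inclusion follows from

$$L^tA\supseteq\kappa\|A\|L^{t-i}\mathbb B\supseteq\kappa^2M_{t-2i}\|A\|\,\mathbb B.$$

*Step 3.* Start from $\mathbb B$, and fix a reversal and a context. Let $A^{(t)}$ be the two-node family involved just before this reversal in the $t$-th tour. Let $S'$ be the sum of the sets involved just after it. Since $\Sigma$ never shrinks, each set of $A^{(t+1)}$ contains the projection of $S'$ onto its subspace. Each of these sets is fixed by $F$, because every node is recomputed in every tour. So $A^{(t+1)}$ contains the result of a linear round trip applied to $A^{(t)}$. Also, $A^{(1)}$ contains balls about 0, and $\|A^{(t+1)}\|=O(M_t)$. This proves the last assertion.

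*Step 4.* It remains to show that $\lambda>1$ for the round trip. After $t$ linear reversals, the sum contains $\sum_WW\Sigma(\mathbb B)$. Here $W$ ranges over all alternating products of $t$ projections in which a $Q_j$ acts first. The set $\Sigma(\mathbb B)$ contains a Euclidean ball about 0, of radius $c$ say. For a unit vector $g\in H$, Pythagoras' theorem gives $\sum_W\|W^*g\|_2^2=1$, and Lemma 1 gives $\|W^*g\|_2\le\gamma^{t-1}$. The extent of the sum in direction $g$ is therefore at least

$$c\sum_W\|W^*g\|_2\ge c\,\gamma^{1-t}.$$

Hence $\lambda\ge\gamma^{-2}>1$. $\square$

**Theorem 4 (Cutoff)** *Fix a tour of $G$, a scheme, and a positive $p$ that factorizes over $G$. There are positive constants $\varepsilon_0,t_0,c,C$ with the following property. Let a diagram on $G$ admit $p$ and have largest width $\varepsilon\in(0,\varepsilon_0]$. Put $t^*=\log(1/\varepsilon)/\log\lambda$. After $t\ge t_0$ tours, every width $w$ in the diagram satisfies*

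$$\begin{aligned}c\lambda^{t-t^*}&\le w\le C\lambda^{t-t^*}&&\text{if }t\le t^*,\\ c\mu^{t-t^*}&\le w\le C\mu^{t-t^*}&&\text{if }t\ge t^*.\end{aligned}$$

Thus the passage from all intervals being narrow to all being nearly $[0,1]$ takes a number of tours that stays bounded as $\varepsilon\to0$.

**Proof:** Let $A_t$ be the family after $t$ true tours, and put $\eta_t=\|A_t\|$. For small $\varepsilon$, the ratio $\eta_0/\varepsilon$ lies between positive constants. Choose $\theta>0$ so small that Lemma 3 applies up to norm $2C_2\theta$, and

$$2C_2\theta\le\tfrac12,\qquad \frac{2C_1C_2\theta}{\lambda-1}\le\tfrac12.$$

We claim that, as long as $\eta_0\lambda^t\le\theta$,

$$\tfrac12L^tA_0\subseteq A_t\subseteq2L^tA_0.\tag{5}$$

Suppose (5) holds at all earlier times $u$. Then $\eta_u\le2C_2\eta_0\lambda^u$, so $\sum_{u<t}C_1\eta_u\le\frac12$. By Lemma 3, $A_t$ lies between the multiples of $L^tA_0$ by $\prod_{u<t}(1-C_1\eta_u)\ge\frac12$ and $\prod_{u<t}(1+C_1\eta_u)\le2$. This proves (5).

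Let $t_1$ be the last time with $\eta_0\lambda^{t_1}\le\theta$. Then $|t_1-t^*|$ is bounded, and $t_1\ge t_0$ when $\varepsilon_0$ is small. Lemma 4 and (5) give the first estimate for $t_0\le t\le t_1$. They also give $\delta\mathbb B\subseteq A_{t_1}\subseteq\frac12\mathbb B$ for a constant $\delta>0$.

These two fixed diagrams have positive lower bounds and positive widths. By Theorem 3, their widths after $u$ tours are within constant factors of $\mu^u$, for all $u\ge0$. Monotonicity gives the second estimate for $t\ge t_1$. Moving the boundary from $t_1$ to $t^*$ changes only the constants. $\square$

## 5 Example

Let $X$ and $Y$ have $k$ states each. Suppose every lower bound at the parent is $b_0$ and every lower bound at the child is $b$. By (3), a reversal under the lower bound scheme gives the new parent the bound $b$, and gives the new child the bound $b'$ with

$$\frac{b'}{1-b'}=\frac{b_0}{1-b_0}\cdot\frac{b}{1-(k-1)b}.$$

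For $k=2$ the log odds satisfy the Fibonacci recurrence exactly.

Under the interval scheme, let the parent have intervals $[b_0,U_0]$ and the child $[b,U]$. The new parent has $[b,U]$, and the new child has

$$\frac{b'}{1-b'}=\frac{b_0}{1-b_0}\cdot\frac bU,\qquad \frac{U'}{1-U'}=\frac{U_0}{1-U_0}\cdot\frac Ub.$$

Take $k=10$ and start both schemes from the diagram in which every lower bound is $.09999$. The lengths $U-b$ at the child are as follows.

| Reversals | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Lower bounds | .0001 | .0010 | .0090 | .077 | .43 | .88 | .992 | .9999 |
| Intervals | .0001 | .00028 | .00060 | .0014 | .0031 | .0069 | .015 | .035 |

Under lower bounds, six reversals erase four decimal places of accuracy, although each reversal is optimal in the sense of [9].

## 6 Growth Characteristics

We now compute and bound the growth factor $\lambda$. For a positive $p(x,y)$, define a linear map from vectors $((u_y),R)$ to vectors $((u'_x),R')$ by

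$$u'_x=\sum_y(1-p(y|x))u_y+\nu_xR,\qquad R'=\sum_yu_y+\tau R,\tag{6}$$

where

$$\nu_x=\sum_yp(y|x)\max_{z\ne y}p(x|z),\qquad \tau=1-\sum_x\min_yp(x|y).$$

Let $\Lambda$ be the matrix of this map followed by the corresponding map with $X$ and $Y$ exchanged.

**Theorem 5 (Cost of Lower Bounds)** *Let $X$ and $Y$ have $m$ and $n$ states, and let $p$ be positive. Under the lower bound scheme, the growth factor of the round trip is the Perron root of $\Lambda$, and*

$$(m-1)(n-1)<\lambda<mn+2.$$

*The left side is the infimum over $p$. The left inequality also holds for every tour that reverses an arc between nodes with $m$ and $n$ states.*

**Proof:** A set of the form $\{h:E_ph=0,\ h\ge-l\}$, with $l\ge0$, has norm within constant factors of its range $E_pl$. It therefore suffices to follow the ranges. Summing (3) gives

$$R'=\sum_yb(y)R_y+R\Big(1-\sum_x\min_yb(x|y)\Big),\qquad R'_x=\sum_y\frac{b(x|y)b(y)}{\sigma_x}\cdot\frac{e_{xy}}{\sigma_x+e_{xy}}.$$

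By Lemma 3, linear reversal acts on ranges by the first-order terms of these expressions. With $u_y=p(y)R_y$ and $u'_x=p(x)R'_x$, those terms are (6). Every coefficient in (6), except possibly $\tau$, is positive. So $\Lambda$ is a positive matrix and $\lambda$ is its Perron root.

The matrix with entries $1-p(y|x)$ has row sums $n-1$, and its counterpart has row sums $m-1$. The $u$-block of $\Lambda$ dominates their product, and it is a proper principal submatrix. Hence $\lambda>(m-1)(n-1)$. Lemma 4 extends this to tours.

Since $\nu_x,\tau\le1$, the effect of a round trip on $(\max_yu_y,R)$ is bounded by

$$\begin{pmatrix}m-1&1\\m&1\end{pmatrix}\begin{pmatrix}n-1&1\\n&1\end{pmatrix}.$$

This product has determinant 1 and trace $mn+2$, so $\lambda<mn+2$.

For the infimum, let $X$ and $Y$ be independent, and let $p(x_0)$ and $p(y_0)$ tend to 1. With $v=\sum_{y\ne y_0}u_y$, the map (6) tends to

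$$u'_x=v+1_{x=x_0}R,\qquad R'=v+u_{y_0}.$$

Thus $v'=(m-1)v$ and $u'_{x_0}+R'=u_{y_0}+R+2v$. The limit of $\Lambda$ therefore has spectral radius $(m-1)(n-1)$, and the spectral radius is continuous. $\square$

This factor also compounds when no arc is reversed twice. Take a complete diagram ordered $Z_1,\dots,Z_N$, with $k$ states per node and every lower bound equal to $(1-\varepsilon)/k$. By (6), to first order in $\varepsilon$, reversing $Y\to X$ leaves the range of $X$ unchanged and adds $k-1$ times that range to the range of $Y$.

There are two natural ways to invert the order while reversing each arc once. Moving $Z_1$ past all higher-numbered nodes, then $Z_2$, and so on, leaves $Z_1$ with range $(1+(k-1)(N-1))\varepsilon+O(\varepsilon^2)$. Moving $Z_{N-1}$ first and $Z_1$ last leaves it with range $k^{N-1}\varepsilon+O(\varepsilon^2)$.

Storing upper bounds as well gives a bound on $\lambda$ that is free of the numbers of states.

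**Theorem 6 (The Constant Three)** *Under a two-sided scheme, a tour of $\ell$ reversals has $\lambda\le3^\ell$ at every positive $p$. For every $\delta>0$ there are finite variables $X,Y$ and a positive $p$ at which the round trip has $\lambda>9-\delta$ under every scheme.*

**Proof:** A two-sided scheme satisfies $\|F[S]\|=\|S\|$. Let $\eta(Z)$ be the largest norm among the sets of node $Z$. In a linear reversal, every $f\in S$ has $|f|\le\eta(X)+\eta(Y)$. So $Q_0f$ is bounded by this number and $Q_xf$ by twice this number. The sum $\sum_Z\eta(Z)$ therefore at most triples, which proves the first statement.

For the second statement we first bound $\lambda$ below by the spectral radius of a matrix. Fix $k\ge1$ and put $\ell=2k$. Consider the products $W=W_\ell\cdots W_1$ whose odd factors are $Q$'s, whose even factors are $P$'s, and which end with $W_{\ell-1}=Q_{x'}$ and $W_\ell=P_{y'}$. Write $e=(x,y)$ and $e'=(x',y')$. By (2),

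$$Wa_e=\big(W_{\ell-1}\cdots W_1a_e\big)(e')\;a_{e'}.\tag{7}$$

Let $\Theta(e',e)$ be the sum, over these products, of the absolute values of the coefficients in (7). Let $\zeta\ge0$ be an eigenvector of $\Theta$ for its spectral radius $\rho$.

Define a family $A$ by $A_0=\{0\}$ and $A_y=\sum_x\zeta_{xy}[-a_{xy},a_{xy}]$. The set of $L_0^kA$ at $y'$ is the sum of the segments $\zeta_e[-Wa_e,Wa_e]$ over all $e$ and all alternating products of length $\ell$ ending in $P_{y'}$. Keeping only the products in (7) gives $L_0^kA\supseteq\rho A$. Hence $\lambda^k\ge\rho$ under every scheme.

The entries of $\Theta$ are continuous in the numbers $p(x|y)$ and $p(y|x)$. It therefore suffices to bound $\rho$ at a distribution that has zeros but positive marginals, and then to perturb it. There are $r$-regular graphs of arbitrarily large girth for every $r\ge3$ [7]. Passing to the bipartite double cover, take an $r$-regular bipartite graph of girth greater than $2\ell$. Let its two sides be the states of $X$ and $Y$, and let $p$ be uniform on its edges.

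Let $e$ and $e'$ be edges. The formula defining $P_y$ gives $a_e=P_y1_e$, so the coefficient in (7) comes from applying $\ell$ projections to $1_e$. It expands as a sum over walks $v_0,\dots,v_{\ell+1}$ with $(v_0,v_1)=e$ and $(v_\ell,v_{\ell+1})=e'$. The $i$-th projection contributes the following factor at $v_i$:

- $1/r$, if it is $P_0$ or $Q_0$;
- $1-1/r$, if it is the projection indexed by the state $v_i$ and $v_{i+1}=v_{i-1}$;
- $-1/r$, if it is the projection indexed by $v_i$ and $v_{i+1}\ne v_{i-1}$;
- 0, if it is indexed by another state.

Call a position *marked* if its projection is indexed by a state. Positions 1 and $\ell$ are always marked. Call a marked walk *good* if it never turns back at an unmarked position.

A good marked walk determines $W$ and $e'$. It is also the only walk contributing to that coefficient. Indeed, any contributing walk has the same end edges and the same vertices at marked positions. Between consecutive marked positions the good walk does not turn back, and by the girth condition no other walk of that length joins the same two vertices. So good marked walks contribute to distinct coefficients, without cancellation.

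The absolute weights of the continuations of a good walk sum to $2(1-1/r)$ at a marked position and to $1-1/r$ at an unmarked one. Each of the positions $2,\dots,\ell-1$ may be marked or not. For every edge $e$, therefore,

$$\sum_{\text{edges }e'}\Theta(e',e)\ge4\cdot3^{\ell-2}(1-1/r)^\ell.$$

The spectral radius of a nonnegative matrix is at least the smallest column sum of any principal submatrix. Thus

$$\rho^{1/k}\ge9\,(4/9)^{1/k}(1-1/r)^2.$$

This exceeds $9-\delta$ for large $k$ and $r$, and the strict inequality persists at nearby positive $p$. $\square$

## 7 Conclusions

In finite diagrams that admit a positive distribution, imprecision in a repeatedly reversed part of the diagram grows until that part is vacuous. Richer local constraints change neither this limit nor the final exponent. They do change the growth of small ranges, which is the regime of interest in sensitivity analysis.

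In that regime, storing only lower bounds costs a factor of order $mn$ per round trip at every positive distribution. Doubling the storage to keep upper bounds reduces the factor to at most 9, and general convex sets do no better in the worst case. Once both nodes have at least four states, the best case for lower bounds is worse than the worst case for intervals.

We have not treated node removal or diagrams with structural zeros. The comparison following Theorem 5 also suggests that reversals should be ordered with the accuracy of the bounds in mind, as well as the sizes of the tables.
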